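# Minimax Two-Sample Testing of Weighted Persistence Intensity Functions under Heavy-Tailed Diagram Cardinality

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Kim and Kim (2026) showed that equality of persistence intensity functions can be tested at the rate $n^{-\bar s/(2\bar s+1)}$ over anisotropic Sobolev balls. Their guarantee is asymptotic. It requires comparable sample sizes, a nondegenerate intensity, and a uniform bound on conditional intensities weighted by the cube of the diagram cardinality. We determine the minimax rate when the cube is replaced by any positive power and the uniform bound by any $L^u$ bound. The result holds at all sample sizes, with finite-sample level and without nondegeneracy. For bounded weighted intensities, a third moment of the cardinality suffices for the classical rate, and no lower moment does. Below the third moment there are three further regimes. We also determine the cost of adapting to the smoothness: depending on the regime, the sample size is either divided by $\sqrt{\log\log n}$ or unchanged. On classes containing that of Han, Kim and Kim, a self-normalized test attains these rates at asymptotic level without knowing the model constants.

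## 1 Introduction

Suppose that most point clouds from a population have few loops, while an occasional one has very many. Can we still decide whether two populations produce, on average, the same number of loops at each scale? How rare must the exceptional clouds be for the decision to remain as easy as comparing two densities?

These questions concern the persistence intensity function, which is the density of the expected persistence diagram. Han, Kim and Kim (2026), abbreviated HKK, proved that a studentized kernel test for equality of intensities is minimax optimal when the diagram cardinality is sufficiently well controlled. For a constant weight, their condition implies a bounded fourth moment of the cardinality. It also prevents large diagrams from concentrating in small parts of the birth–death plane.

Both aspects affect the problem. A rare large diagram can contribute substantially to the intensity while providing only one independent observation, and the resulting loss depends on where its points may lie. We quantify the two effects with two parameters and obtain matching upper and lower bounds throughout their range.

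### 1.1 Related work

**Analysis of persistence intensity functions.** Existence and estimation are studied by Divol and Chazal (2020) and Wu, Kim and Rinaldo (2024). The reduction from densities to one-point diagrams used by Wu et al. and HKK is the starting point of our lower bounds.

**Testing methods using persistence diagrams.** The closest results are Theorems 4.1–4.3 of HKK and their bandwidth-aggregated test. Bagchi et al. (2026a, 2026b) subsequently studied global and local inference for mean landmark embeddings. Their diagrams have bounded cardinality, and their alternatives are not defined by $L^2$ separation of intensities.

**Kernel-based two-sample tests.** Sobolev rates for densities appear in Schrab et al. (2023) and Li and Yuan (2024), and for Poisson processes in Fromont, Laurent and Reynaud-Bouret (2013). The iterated-logarithm cost of adaptation goes back to Spokoiny (1996) and Ingster (2000). Kim (2026) found that, in private testing, this cost affects only one of several regimes. We borrow the split-sample inner product from Shekhar, Kim and Ramdas (2022). Truncation is standard in heavy-tailed mean estimation (Bubeck, Cesa-Bianchi and Lugosi, 2013), and Li et al. (2023) obtain moment-dependent rates for change point testing.

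### 1.2 Our contributions

First, we find the nonasymptotic minimax rate over a two-parameter family of models (Theorems 4.1–4.3). This identifies exactly how far the cardinality assumption of HKK can be relaxed within the family, and what happens beyond that point.

Second, we give matching bounds for adaptation in every regime (Theorem 6.1). The upper bound rests on the observation that one diagram distribution cannot have strongly concentrated variance at many bandwidths at once.

These tests use the constants defining the model. Our third contribution removes that requirement on classes larger than the one in HKK (Theorem 6.2).

### 1.3 Organization

Section 2 specifies the model, and Section 3 defines the statistic. Section 4 treats validity and power. Section 5 gives the point clouds used in the lower bounds, and Section 6 treats adaptation. The statistical proofs are in the Supplementary Material.

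## 2 Preliminaries

### 2.1 Persistence intensity functions

We regard a diagram $D$ as a finite counting measure on $\Omega(M)=\{(b,d):0\le b<d<M\}$, with total mass $|D|$. The intensity $p$ of a random diagram is the Lebesgue density of $\mathbb E D$. Let $p_j$ be the density of $\mathbb E[D\,\mathbb I\{|D|=j\}]$, and put

$$p^{[\gamma]}=\sum_{j\ge1}j^\gamma p_j .$$

This is the density of $\mathbb E[|D|^\gamma D]$. All densities are extended by zero to $\mathbb R^2$.

### 2.2 Assumptions

The weight $w$ is smooth, positive and bounded on $\Omega(M)$. It may tend to zero at the diagonal. Fix $\gamma>0$ and $u\in[1,\infty]$, and set

$$\bar u=\min\{u,2\},\qquad a=\min\{2,\gamma\bar u\},\qquad v_0=\max\{a,\bar u\},\qquad \omega=2-\frac{2-a}{\bar u}.$$

For $N,B>0$, let $\mathcal P_{\gamma,u}$ consist of the laws satisfying the following conditions.

- **(H1)** $D$ is the persistence diagram of a random point cloud, and is finite and contained in $\Omega(M)$.
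- **(H2)** The intensity exists and $\|w^2p\|_\infty\le N$.
- **(H3)** $\|w^\omega p^{[\gamma]}\|_u\le B$.

**Remark 2.1 (Comparison of assumptions).** HKK assume that a discrete variable $Z$ satisfies $|D|\le h(Z)$ with $h\ge1$, and that

$$\sum_z h(z)^3\,\|w^2p(\cdot\mid Z=z)\|_\infty\,\mathbb P(Z=z)\le N.$$

They also assume $\|w^2p\|_2\ge L>0$. The displayed condition gives $w^2p^{[3]}\le N$, so their class is contained in $\mathcal P_{3,\infty}$ with $B=N$. For $u=1$, in contrast, (H3) follows from a bound on the ordinary moment $\mathbb E|D|^{\gamma+1}$.

### 2.3 Minimax testing framework

We observe independent i.i.d. samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$, where $P,Q\in\mathcal P_{\gamma,u}$ have intensities $p,q$. By symmetry we take $m\ge n\ge2$. Write $f=w(p-q)$, and fix $\alpha,\beta>0$ with $\alpha+\beta<1$.

A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever $p=q$, including when $P\ne Q$. For $s=(s_1,s_2)\in(0,\infty)^2$ and $R>0$, let $\bar s=2/(1/s_1+1/s_2)$ and

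$$\mathcal S^{s}(R)=\Big\{f\in L^1\cap L^2:\int(|\xi_1|^{2s_1}+|\xi_2|^{2s_2})|\hat f(\xi)|^2d\xi\le(2\pi)^2R^2\Big\}.$$

The separation rate $\rho_{n,m}(\Delta;s)$ is the infimum of those $\rho$ for which the test $\Delta$ has Type II error at most $\beta$ whenever $f\in\mathcal S^s(R)$ and $\|f\|_2\ge\rho$. Its infimum over level-$\alpha$ tests is $\rho^\dagger_{n,m}(s)$.

Constants $c,C$ may depend on $\alpha,\beta,\gamma,u,M,N,B,w,R,s$. They never depend on the sample sizes, the bandwidths, $P$ or $Q$.

## 3 Test statistic

Let $\mathbb D=\{(2^{-j_1},2^{-j_2}):j_1,j_2\in\mathbb N_0\}$. For $\lambda\in\mathbb D$, put $\nu=\lambda_1\lambda_2$, and let $\psi_\lambda$ be the uniform density on the centered rectangle with sides $\lambda_1,\lambda_2$. Given $v\in\{v_0,2\}$ and $\ell\ge1$, define

$$\delta=\frac av\in(0,1],\qquad t=\frac n{\sqrt\ell},\qquad T=(t\nu^{1-1/v})^{1/(1+\delta)},\qquad r=\frac{T}{t\sqrt\nu}=T^{-\delta}\nu^{1/2-1/v}.\tag{1}$$

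We embed a diagram in $L^2(\mathbb R^2)$ by

$$\Phi_\lambda(D)=\frac1r\sum_{x\in D}w(x)\,\mathbb I\{|D|w(x)\le T\}\,\psi_\lambda(\cdot-x).\tag{2}$$

With $k=\lfloor n/2\rfloor$ and $Z_i=\Phi_\lambda(X_i)-\Phi_\lambda(Y_i)$, the statistic is

$$U_\lambda=\langle V,V'\rangle,\qquad V=\frac1k\sum_{i=1}^kZ_i,\qquad V'=\frac1k\sum_{i=k+1}^{2k}Z_i .$$

The choices in (1) balance the truncation bias against the sampling error. The factor $1/r$ scales the bounds on both to order one.

## 4 Testing procedure

### 4.1 Hypotheses and test function

We test $\mathrm H_0:p=q$ against $\mathrm H_1:p\ne q$. For a nonempty finite set $\Lambda\subset\mathbb D$, take $\ell=1+\log|\Lambda|$ if $v=2$, and $\ell=1$ if $v<2$. Define

$$\Delta_{v,\Lambda}=\mathbb I\Big\{\max_{\lambda\in\Lambda}U_\lambda>\tau\Big\}.$$

### 4.2 Finite-sample validity

**Theorem 4.1.** There is $\tau=\tau(\alpha,\gamma,u,M,N,B,w)$ such that $\Delta_{v,\Lambda}$ has level $\alpha/2$ for all $m\ge n\ge2$, both $v\in\{v_0,2\}$, and every nonempty finite $\Lambda\subset\mathbb D$.

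We use this threshold from now on. When $v<2$, no multiplicity correction is made, however large $\Lambda$ is.

### 4.3 Power analysis

The rate is governed by

$$\kappa_v=1+\frac1{\bar s}+\frac1a\Big(v+\frac{2-v}{\bar s}\Big),\qquad \kappa=\min\{\kappa_{v_0},\kappa_2\}.\tag{3}$$

The minimum is attained at $v=2$ if $\bar s\le1$, and at $v=v_0$ if $\bar s\ge1$. For $t\ge1$, let $\lambda(t)\in\mathbb D$ be defined by

$$t^{-1/(\kappa s_i)}\le\lambda_i(t)<2t^{-1/(\kappa s_i)},\qquad i=1,2.$$

#### 4.3.1 Upper bound for the uniform separation rate

**Theorem 4.2.** If $\kappa_v=\kappa$, then for all $m\ge n\ge2$,

$$\rho_{n,m}(\Delta_{v,\{\lambda(n)\}};s)\le Cn^{-1/\kappa}.$$

#### 4.3.2 Lower bound for the minimax rate

**Theorem 4.3.** For all $m\ge n\ge2$, we have $\rho^\dagger_{n,m}(s)\ge cn^{-1/\kappa}$. This remains true if the model is restricted to one-dimensional Čech diagrams of planar point clouds.

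Consequently,

$$\rho^\dagger_{n,m}(s)\asymp n^{-1/\kappa}.$$

This equals the classical rate $n^{-\bar s/(2\bar s+1)}$ **if and only if $\gamma\ge1$ and $\gamma u\ge2$**. Two cases deserve a separate statement.

**Corollary 4.4.** (a) Replace (H3) by $\mathbb E|D|^z\le B$, where $z>1$. The minimax rate is $n^{-1/\kappa}$, with

$$\kappa=\begin{cases}
2+\dfrac1{\bar s},& z\ge3,\\[2mm]
\dfrac{z+1}{z-1}+\dfrac1{\bar s},& z<3,\ \bar s\le1,\\[2mm]
2+\dfrac2{(z-1)\bar s},& 2\le z<3,\ \bar s\ge1,\\[2mm]
\dfrac z{z-1}\Big(1+\dfrac1{\bar s}\Big),& z\le2,\ \bar s\ge1.
\end{cases}$$

(b) For $u\ge2$, we have $\kappa=1+1/\bar s+1/\min\{\gamma,1\}$. In particular, the classical rate persists if $h^3$ is replaced by $h$ in the condition of HKK.

## 5 Topological properties of the Čech complex on a ladder

HKK realize one-point diagrams by point clouds on circles. The slower rates require diagrams with many features in one place, which we obtain from a row of rectangles.

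**Proposition 5.1.** Let $0<b<d<\sqrt2\,b$, $c=\sqrt{d^2-b^2}$ and $K\in\mathbb N$. The one-dimensional Čech diagram of $\{0,2b,\dots,2Kb\}\times\{0,2c\}$ is $K\delta_{(b,d)}$.

*Proof.* The Čech filtration has the same persistent homology as the nerve of the closed balls restricted to their Voronoi cells (Edelsbrunner and Harer, 2010, Chapter III). In this nerve, vertical edges enter at radius $c<b$ and horizontal edges at radius $b$. Every other simplex of positive dimension consists of corners of one rectangle whose cells meet only at its center, so it enters at radius $d$.

The nerve is therefore a forest before $b$. On $[b,d)$ it is a fixed graph with $K$ independent cycles. From $d$ onward it is a contractible chain of tetrahedra glued along edges. ∎

## 6 Bandwidth-aggregated two-sample test

Let $n\ge16$, and define

$$\Lambda_n=\{\lambda\in\mathbb D:\lambda_1,\lambda_2\ge n^{-2}\},\qquad \Delta^{\rm agg}=\max\{\Delta_{v_0,\Lambda_n},\Delta_{2,\Lambda_n}\}.$$

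This test does not depend on $s$ or $R$. Put

$$t_n=\begin{cases}n,& v_0<2\text{ and }\bar s\ge1,\\ n/\sqrt{\log\log n},&\text{otherwise.}\end{cases}$$

**Theorem 6.1.** (a) The test $\Delta^{\rm agg}$ has level $\alpha$, and $\rho_{n,m}(\Delta^{\rm agg};s)\le Ct_n^{-1/\kappa}$ for every $s$.

(b) Fix $s$ and a neighborhood $\mathcal U$ of $s$. There is $c>0$ such that, for all large $n$ and all $m\ge n$, every level-$\alpha$ test satisfies

$$\sup_{s'\in\mathcal U,\ \bar s'=\bar s}\rho_{n,m}(\Delta;s')\ge ct_n^{-1/\kappa}.$$

Under a moment bound of order $z$, adaptation is thus free exactly when $z<3$ and $\bar s\ge1$. In the other cases, the cost is incurred even if $\bar s$ is known.

We next remove the dependence on the model constants. Let $\Lambda$ be a nonempty subset of

$$\Lambda_n'=\{\lambda\in\Lambda_n:n\sqrt\nu\ge e^{\sqrt{\log n}}\}.$$

Use (1) with $a=v=2$ and $\ell=1+\log(|\Lambda|/\alpha)$. In the indicator in (2), replace $T$ by $T/\log^2n$. With $\xi_{j,\lambda}=\langle V,Z_{k+j}\rangle/k$, define

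$$\Delta^{\rm sn}_\Lambda=\mathbb I\Big\{\max_{\lambda\in\Lambda}\sum_{j=1}^k(\xi_{j,\lambda}-\ell\xi_{j,\lambda}^2)>1\Big\}.$$

This test uses none of $\gamma,u,M,N,B,R$.

**Theorem 6.2.** Suppose that $\gamma>1$ and $\gamma u>2$. Uniformly over the null, the Type I error of $\Delta^{\rm sn}_\Lambda$ is at most $\alpha+C(\log\log n)^4/\log^2n$. For all large $n$ and all $m\ge n$, if $\lambda(n/\sqrt\ell)\in\Lambda$, then

$$\rho_{n,m}(\Delta^{\rm sn}_\Lambda;s)\le C(\sqrt\ell/n)^{\bar s/(2\bar s+1)}.$$

In particular, one bandwidth gives the rate $n^{-\bar s/(2\bar s+1)}$, and $\Lambda=\Lambda_n'$ gives $(\sqrt{\log\log n}/n)^{\bar s/(2\bar s+1)}$ for every $s$.

The hypothesis covers the class of HKK, as well as every moment bound of order $z>3$.

## 7 Conclusion

We have determined the minimax and adaptive rates on every class $\mathcal P_{\gamma,u}$. Under an ordinary moment bound, the classical rate holds precisely from the third moment onward. The results concern rates: we have not optimized the thresholds or studied them numerically, and the tests may be conservative. Calibration without the model constants is established only for $\gamma>1$ and $\gamma u>2$.

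# Supplementary Material

## A Auxiliary results

Unmarked norms and inner products are those of $L^2(\mathbb R^2)$. We repeatedly use that independent centered variables satisfy

$$\mathbb E\Big(\sum_i\xi_i\Big)^4\le3\Big(\sum_i\mathbb E\xi_i^2\Big)^2+\sum_i\mathbb E\xi_i^4.\tag{4}$$

### A.1 Moments of the embedding

Set $\eta=\ell^{-1/2}$, so that $t/k\le3\eta$. Define

$$G=w^{1+\delta}(p^{[\delta]}+q^{[\delta]}),\qquad h_\lambda=\nu^{1/v-1/2}\|\psi_\lambda*G\|,\qquad \varepsilon_\lambda=\nu^{1/v}\|\psi_\lambda*G\|_\infty .$$

Write $\mu=\mathbb EZ_1$, $S=V-\mu$, $S'=V'-\mu$ and $\Gamma=k^{-1}\mathbb E[Z_1\otimes Z_1]$. The covariance operator $\Sigma$ of $S$ satisfies $0\preceq\Sigma\preceq\Gamma$.

**Lemma A.1.** There is a constant $A\ge1$, depending only on $\gamma,u,M,N,B,w$, such that $\max\{h_\lambda,\varepsilon_\lambda\}\le\|G\|_v\le A$. Moreover:

1. $\|Z_1\|_1\le2t\sqrt\nu$ and $\|Z_1\|\le2t$;
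2. $|\mu-r^{-1}\psi_\lambda*f|\le\nu^{1/v-1/2}\,\psi_\lambda*G$ pointwise;
3. $\|\Gamma\|_{\rm op}\le6\eta\varepsilon_\lambda$ and $\|\Gamma\|_{\rm HS}\le6\eta h_\lambda$.

*Proof.* Since $\bar u\le v$ and $a/\bar u\le\gamma$, Hölder's inequality for the sum over $j$ gives

$$(p^{[\delta]})^v\le p^{v-\bar u}(p^{[a/\bar u]})^{\bar u}\le p^{v-\bar u}(p^{[\gamma]})^{\bar u}.$$

Using $\omega\bar u=2\bar u-2+a$, we obtain

$$(w^{1+\delta}p^{[\delta]})^v\le w^{2-v}(w^2p)^{v-\bar u}(w^\omega p^{[\gamma]})^{\bar u}.$$

The integral of the right side is bounded by (H2), (H3) and the boundedness of $w$ and $\Omega(M)$. The same holds for $q$, so $\|G\|_v\le A$. Young's inequality gives the bounds on $h_\lambda$ and $\varepsilon_\lambda$.

The weights retained in (2) sum to at most $T$. Together with (1), this proves part 1.

The discarded weighted intensity under $P$ is

$$w\sum_jp_j\,\mathbb I\{jw>T\}\le T^{-\delta}w^{1+\delta}p^{[\delta]}.$$

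This, the analogous bound under $Q$, and (1) prove part 2.

Similarly, $\sum_j jw^2p_j\,\mathbb I\{jw\le T\}\le T^{1-\delta}w^{1+\delta}p^{[\delta]}$. For $\phi\in L^2$, Cauchy–Schwarz over the points of a diagram therefore yields

$$\mathbb E\langle Z_1,\phi\rangle^2\le2r^{-2}T^{1-\delta}\int(\psi_\lambda*\phi)^2G=2t\nu^{1/v}\int(\psi_\lambda*\phi)^2G.$$

The operator norm bound follows from $(\psi_\lambda*\phi)^2\le\psi_\lambda*\phi^2$. With $\psi_x=\psi_\lambda(\cdot-x)$, the display also gives

$$\Gamma\preceq6\eta\nu^{1/v}\int\psi_x\otimes\psi_x\,G(x)\,dx.$$

The Hilbert–Schmidt norm is monotone on positive operators, and $0\le\langle\psi_x,\psi_y\rangle\le1/\nu$. Hence

$$\|\Gamma\|_{\rm HS}^2\le36\eta^2\nu^{2/v-1}\iint\langle\psi_x,\psi_y\rangle G(x)G(y)\,dx\,dy=36\eta^2h_\lambda^2.\qquad\blacksquare$$

The decomposition

$$U_\lambda=\|\mu\|^2+\langle\mu,S\rangle+\langle\mu,S'\rangle+\langle S,S'\rangle\tag{5}$$

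now gives

$$\mathbb EU_\lambda=\|\mu\|^2,\qquad \operatorname{Var}U_\lambda=2\langle\mu,\Sigma\mu\rangle+\|\Sigma\|_{\rm HS}^2\le12h_\lambda\|\mu\|^2+36h_\lambda^2.\tag{6}$$

### A.2 Summability over bandwidths

**Lemma A.2.** If $v=2$, then $\sum_{\lambda\in\mathbb D}\varepsilon_\lambda^2\le C$. If $1<v<2$, then $\sum_{\lambda\in\mathbb D}h_\lambda^2\le C$.

*Proof.* Let $v=2$. For each $\lambda$, choose any axis-parallel rectangle $I_\lambda$ with sides $\lambda_1,\lambda_2$, and put $e_\lambda=\nu^{-1/2}\mathbb I_{I_\lambda}$. In terms of dyadic indices,

$$0\le\langle e_\lambda,e_{\lambda'}\rangle\le2^{-(|j_1-j_1'|+|j_2-j_2'|)/2}.$$

The Gram matrix has row sums below $34$, so its operator norm is at most $34$. Thus $\sum_\lambda\langle G,e_\lambda\rangle^2\le34\|G\|^2$. Taking the supremum over the positions of the rectangles proves the first claim.

Let $1<v<2$. Then

$$h_\lambda^2\le\nu^{2/v-2}\iint\mathbb I\{|x_1-y_1|\le\lambda_1,\ |x_2-y_2|\le\lambda_2\}\,G(x)G(y)\,dx\,dy.$$

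Summing two geometric series gives

$$\sum_\lambda h_\lambda^2\le C\iint\frac{G(x)G(y)}{|x_1-y_1|^{2-2/v}|x_2-y_2|^{2-2/v}}\,dx\,dy.$$

The one-dimensional Hardy–Littlewood–Sobolev inequality states that

$$\iint g(x)g'(y)|x-y|^{2/v-2}\,dx\,dy\le C_v\|g\|_v\|g'\|_v$$

for nonnegative $g,g'$ and $1<v<2$ (Lieb and Loss, 2001, Theorem 4.3). Applying it in the first coordinate and then in the second bounds the sum by $C\|G\|_v^2$. ∎

### A.3 A tail bound for the inner product of independent sums

The next inequality is in the spirit of Giné, Latała and Zinn (2000). Its remainder term is designed to be summed with Lemma A.2.

**Lemma A.3.** Let $W_1,\dots,W_k,W_1',\dots,W_k'$ be i.i.d. centered elements of a separable Hilbert space. Put $S=\sum W_i$, $S'=\sum W_i'$ and $\Sigma=\mathbb E[S\otimes S]$. Suppose that, for some $\eta\in(0,1]$ and $\varepsilon\in[0,1]$,

$$\|W_1\|\le\eta,\qquad\|\Sigma\|_{\rm HS}\le\eta,\qquad\|\Sigma\|_{\rm op}\le\eta\varepsilon.$$

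Then, for $y\ge7$,

$$\mathbb P(\langle S,S'\rangle>y^2)\le e^{-y/\eta^2}+4\varepsilon^2/y .$$

*Proof.* Write $\sigma^2(z)=\langle z,\Sigma z\rangle$. Then $\sigma^2(W_1)\le\eta^3\varepsilon$ and $k\,\mathbb E\sigma^2(W_1)=\operatorname{tr}\Sigma^2\le\eta^2$. Split $\sigma^2(S)=Q_1+Q_2$, where

$$Q_1=\sum_i\sigma^2(W_i),\qquad Q_2=\sum_{i\ne j}\langle W_i,\Sigma W_j\rangle.$$

Independence and (4) give

$$\begin{gathered}\mathbb EQ_1\le\eta^2,\qquad \operatorname{Var}Q_1\le\eta^5\varepsilon,\qquad \mathbb E(Q_1-\mathbb EQ_1)^4\le4\eta^8\varepsilon^2,\\ \mathbb EQ_2^2\le2\operatorname{tr}\Sigma^4\le2\eta^4\varepsilon^2.\end{gathered}\tag{7}$$

*Case 1: $\varepsilon>\eta^2$.* By (7), $\mathbb E\sigma^4(S)\le8\eta^4$. Applying (4) conditionally on $S$, and then conditionally on $W_1'$, yields

$$\mathbb E\langle S,S'\rangle^4\le3\,\mathbb E\sigma^4(S)+k\,\mathbb E\big[3\sigma^4(W_1')+\eta^4\sigma^2(W_1')\big]\le28\eta^4\le28\varepsilon^2.$$

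Markov's inequality proves the claim.

*Case 2: $\varepsilon\le\eta^2$.* By (7),

$$\mathbb P(\sigma^2(S)>3y\eta^2)\le6\varepsilon^2/y^2.\tag{8}$$

Given $W_j'$, the variable $\langle S,W_j'\rangle$ is a sum of independent centered terms bounded by $\eta^2$, with total variance $\sigma^2(W_j')$. Put $z_j=\sigma^2(W_j')/\eta^4\le\varepsilon/\eta\le1$. Bennett's inequality gives

$$\mathbb P(\langle S,W_j'\rangle>y\eta^2\mid W_j')\le(ez_j/y)^y\le(e/y)z_j^7 .$$

Since $k\,\mathbb Ez_1\le\eta^{-2}$,

$$\mathbb P\Big(\max_j\langle S,W_j'\rangle>y\eta^2\Big)\le\frac ey\,\frac{\varepsilon^6}{\eta^8}\le\frac{e\varepsilon^2}y.\tag{9}$$

Outside the event in (9), $\langle S,S'\rangle=\sum_j\min\{\langle S,W_j'\rangle,y\eta^2\}$. Given $S$, these summands are independent, have nonpositive means, and are bounded above by $y\eta^2$. Their second moments sum to at most $\sigma^2(S)$. When $\sigma^2(S)\le3y\eta^2$, the one-sided Bernstein inequality bounds the conditional probability that their sum exceeds $y^2$ by

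$$\exp\Big(-\frac{y^4}{2(3y\eta^2+y^3\eta^2/3)}\Big)\le e^{-y/\eta^2}.$$

Adding (8) and (9) completes the proof. ∎

## B Proofs for Sections 4 and 6

### B.1 Proof of Theorem 4.1

Under the null, Lemma A.1 gives $\|\mu\|\le h_\lambda\le A$ and $\|\mu\|_\infty\le\varepsilon_\lambda/\sqrt\nu$. We show that the rejection probability tends to zero as $\tau\to\infty$, uniformly in $n$, $\Lambda$ and the null pair.

**Case $v=2$.** The summands $W_i=(Z_i-\mu)/k$ of $S$ satisfy $\|W_i\|\le12\eta$ and

$$|\langle\mu,W_i\rangle|\le\|\mu\|_\infty\|W_i\|_1\le12\varepsilon_\lambda.$$

Also $\operatorname{Var}\langle\mu,S\rangle\le6A^2\varepsilon_\lambda$, so (4) gives $\mathbb E\langle\mu,S\rangle^4\le C\varepsilon_\lambda^2$. Apply Lemma A.3 to $W_i/(12A)$, with $\varepsilon=\varepsilon_\lambda/A$. By (5), for $y\ge7$,

$$\mathbb P(U_\lambda>A^2+2y+144A^2y^2)\le e^{-y\ell}+C\varepsilon_\lambda^2/y.$$

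By Lemma A.2 and $\ell=1+\log|\Lambda|$, the sum over $\Lambda$ is at most $e^{-y}+C/y$.

**Case $1<v<2$.** By (6), $\mathbb EU_\lambda^2\le Ch_\lambda^2$. Lemma A.2 gives $\mathbb P(\max_\lambda U_\lambda>\tau)\le C/\tau^2$.

**Case $v=1$.** Since $U_\lambda\le(A+\|S\|)(A+\|S'\|)$, it suffices to prove $\mathbb E\max_\lambda\|S\|^2\le C$. We treat the contribution of the $X$ sample; that of the $Y$ sample is handled identically.

Here $T=n^{1/(1+\delta)}$ does not depend on $\lambda$. Define the measures

$$\pi_i=\frac{T^\delta}k\sum_{x\in X_i}w(x)\,\mathbb I\{|X_i|w(x)\le T\}\,\delta_x,$$

with masses $|\pi_i|$, and put $\Theta=\sum_{i\le k}|\pi_i|^2$. The Cauchy–Schwarz step in Lemma A.1 gives $\mathbb E\Theta\le T^{1+\delta}\|G\|_1/k\le3A$. Moreover,

$$g_{ij}(\lambda):=\frac{\langle\Phi_\lambda(X_i),\Phi_\lambda(X_j)\rangle}{k^2}=\iint\prod_{l=1}^2\Big(1-\frac{|x_l-y_l|}{\lambda_l}\Big)_+d\pi_i(x)\,d\pi_j(y),$$

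so $0\le g_{ij}\le|\pi_i||\pi_j|$. Symmetrization with independent signs $\theta_i$ bounds the required expectation by

$$4\,\mathbb E\Theta+4\,\mathbb E\max_\lambda|\mathcal C_\lambda|,\qquad \mathcal C_\lambda=\sum_{i\ne j}\theta_i\theta_jg_{ij}(\lambda).$$

Condition on the diagrams, and define

$$F_l(\lambda_l)=\sum_{i,j}|\pi_i||\pi_j|\iint\Big(1-\frac{|x_l-y_l|}{\lambda_l}\Big)_+d\pi_i\,d\pi_j\in[0,\Theta^2].$$

Each kernel factor lies in $[0,1]$ and is nondecreasing in $\lambda_l$. Therefore

$$\mathbb E_\theta(\mathcal C_\lambda-\mathcal C_{\lambda'})^2\le2\sum_{i,j}|\pi_i||\pi_j|\,|g_{ij}(\lambda)-g_{ij}(\lambda')|\le2\sum_{l=1}^2|F_l(\lambda_l)-F_l(\lambda_l')|.$$

Subdividing the ranges of $F_1$ and $F_2$ shows that the covering number of $\Lambda$ in this $L^2$ metric satisfies $\mathcal N(z\Theta)\le(1+4/z^2)^2$. Also $\mathbb E_\theta\mathcal C_\lambda^2\le2\Theta^2$.

The entropy bound for a second-order Rademacher chaos (de la Peña and Giné, 1999, Section 5.1) states that, for any fixed $\lambda_0$,

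$$\mathbb E_\theta\max_\lambda|\mathcal C_\lambda|\le\mathbb E_\theta|\mathcal C_{\lambda_0}|+C\int_0^{\rm diam}\log\mathcal N(z)\,dz,$$

with $C$ universal. The right side is at most $C\Theta$. Taking expectations finishes the proof. ∎

### B.2 Proofs of Theorems 4.2 and 6.1(a)

Suppose that $t\ge1$, $\kappa_v=\kappa$ and $\lambda=\lambda(t)\in\Lambda$. Put $\rho=t^{-1/\kappa}$. Since $\nu\ge\rho^{2/\bar s}$, (1) and (3) give

$$r^{1+v/a}=t^{-1}\nu^{-\{1+(2-v)/a\}/2}\le\rho^{1+v/a}.$$

Thus $r\le\rho$.

We have $|\hat\psi_\lambda(\xi)|^2\ge1/2$ when $|\lambda_i\xi_i|\le1$ for both $i$. For $f\in\mathcal S^s(R)$, Plancherel's identity gives

$$\|\psi_\lambda*f\|^2\ge\tfrac12\big(\|f\|^2-R^2\max_i\lambda_i^{2s_i}\big)\ge\tfrac12(\|f\|^2-C\rho^2).$$

If $\|f\|\ge C_1\rho$ with $C_1$ large, Lemma A.1 therefore yields $\|\mu\|\ge C_1/2-A$. By (6),

$$\mathbb P(U_\lambda\le\|\mu\|^2/2)\le\frac{48A}{\|\mu\|^2}+\frac{144A^2}{\|\mu\|^4}.\tag{10}$$

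Choose $C_1$ so that this is at most $\beta$ and $\|\mu\|^2>2\tau$. The separation rate is then at most $C_1t^{-1/\kappa}$. For a singleton $\Lambda$ we have $t=n$, which proves Theorem 4.2.

The level of $\Delta^{\rm agg}$ follows from Theorem 4.1. For $1\le t\le n$, we have $\lambda(t)\in\Lambda_n$, because $1/(\kappa s_i)\le2/(\kappa\bar s)\le2$. If $v_0<2$ and $\bar s\ge1$, apply the preceding bound with $v=v_0$ and $t=n$. Otherwise apply it with $v=2$ and

$$t=n/\sqrt{1+\log|\Lambda_n|}\asymp n/\sqrt{\log\log n}.$$

This proves Theorem 6.1(a). ∎

### B.3 Proofs of Theorems 4.3 and 6.1(b), and of Corollary 4.4

We use Ingster's random-sign method (Ingster, 1993). The area, height and multiplicity of the construction are chosen according to the regime.

The square $[0.6M,0.7M]\times[0.72M,0.82M]$ lies in $\Omega(M)$ and satisfies $b<d<\sqrt2\,b$. On it, $w$ is bounded below and has bounded derivatives. We use coordinates in which this is the unit square, which changes only constants.

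**Step 1: Parameters.** Let $t\ge1$, $\rho=t^{-1/\kappa}$ and $\lambda=\lambda(t)$. Choose an area $\zeta$ and a height $H$ from the table, and set $K_0=(H\zeta^{1/u})^{-1/\gamma}$ and $K=\lceil K_0\rceil$.

| Regime | $\zeta$ | $H$ | $HK_0\sqrt\zeta$ |
|---|---|---|---|
| $a=2$ | $1$ | $1$ | $1$ |
| $a<2$, $v_0=2$ | $1$ | $\rho$ | $\rho^{1-2/a}$ |
| $v_0<2$, $\bar s<1$ | $\rho^2$ | $1$ | $\rho^{1-2/a}$ |
| $v_0<2$, $\bar s\ge1$, $\gamma\ge1$ | $\rho^{2/\bar s}$ | $1$ | $\rho^{(1-2/a)/\bar s}$ |
| $v_0<2$, $\bar s\ge1$, $\gamma<1$ | $\rho^{2/\bar s}$ | $\rho^{1-1/\bar s}$ | $\rho^{1-\{u+(2-u)/\bar s\}/a}$ |

In the second row $a=2\gamma$, and in the last three rows $a=\gamma u$. In the fourth row $v_0=a$, and in the fifth $v_0=u$. By (3), the last column always equals $\rho^{2+1/\bar s-\kappa}$. Since $\nu\le4\rho^{2/\bar s}$, every row satisfies

$$\begin{gathered}\rho^{2/\bar s}\le\zeta\le1,\qquad \rho/\sqrt\zeta\le H\le1,\\ K^\gamma H\zeta^{1/u}\le2^\gamma,\qquad HK\sqrt\zeta\ge t\rho^2\sqrt\nu/2.\end{gathered}\tag{11}$$

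Let $E$ be the rectangle with a corner at the origin whose sides are $\zeta^{\bar s/(2s_i)}$, rounded up to powers of two. Its area lies in $[\zeta,4\zeta]$. By (11), it is tiled by dyadic cells $I$ with sides $\lambda_1,\lambda_2$.

**Step 2: Diagram laws.** Fix an integer $J>\max_is_i+1$. There is a real, compactly supported, mean-zero orthonormal wavelet of class $C^J$ (Daubechies, 1988). An integer shift and an integer compression give a function $\chi$ supported in $[0,1]$ such that the functions $\chi(2^j\cdot-i)$ are pairwise orthogonal. Normalize it by $\|\chi\|_\infty=1$, and let $\chi_I$ be $\chi\otimes\chi$ transported to $I$.

For signs $\theta=(\theta_I)$ and small constants $0<c_2\le c_1$, put

$$p_0=c_1H\,\mathbb I_E,\qquad p_\theta=p_0+\frac{c_2\rho}{\sqrt\zeta}\sum_I\theta_I\chi_I.$$

Then $0\le p_\theta\le2p_0$ and $\int p_\theta=\int p_0\le1/2$.

Under $P_\theta$, let $D=K\delta_x$, where $x$ has subprobability density $p_\theta/K$, and let $D$ be empty with the remaining probability. Define $P_0$ in the same way. These laws satisfy (H1) by Proposition 5.1, with a one-point cloud giving the empty diagram. The intensity of $P_\theta$ is $p_\theta$, and $p_\theta^{[\gamma]}=K^\gamma p_\theta$. By (11), (H2) and (H3) hold for small $c_1$, which we now fix.

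The function $f_\theta=w(p_\theta-p_0)$ satisfies

$$cc_2\rho\le\|f_\theta\|\le Cc_2\rho,\qquad\|\partial_i^Jf_\theta\|\le Cc_2\rho\lambda_i^{-J}.$$

Hölder's inequality in the Fourier domain gives

$$\int|\xi_i|^{2s_i}|\hat f_\theta|^2\le Cc_2^2\rho^2\lambda_i^{-2s_i}\le Cc_2^2.$$

Thus $f_\theta\in\mathcal S^s(R)$ for small $c_2$.

**Step 3: Likelihood ratio.** Compare the null pair $(P_0,P_0)$ with the uniform mixture of the pairs $(P_\theta,P_0)$. The likelihood ratio $L$ involves only the first sample. For one observation,

$$\int\frac{dP_\theta\,dP_{\theta'}}{dP_0}=1+\frac{\langle p_\theta-p_0,p_{\theta'}-p_0\rangle}{c_1HK}=1+y\sum_I\theta_I\theta_I',\qquad 0\le y\le\frac{Cc_2^2\rho^2\nu}{HK\zeta}.\tag{12}$$

There are at most $4\zeta/\nu$ cells. Using $1+x\le e^x$, $\cosh x\le e^{x^2/2}$ and (11), we get

$$\mathbb E_0L^2\le\exp(2n^2y^2\zeta/\nu)\le\exp(Cc_2^4n^2/t^2).\tag{13}$$

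A level-$\alpha$ test has average power at most $\alpha+\frac12(\mathbb E_0L^2-1)^{1/2}$. For $t=n$ and small $c_2$, this is below $1-\beta$. This proves Theorem 4.3, and also Theorem 6.1(b) when $t_n=n$.

**Step 4: Unknown anisotropy.** The remaining cases are the first three rows of the table. There $\zeta=\rho^{2\iota}$, with $\iota\in\{0,1\}$ and $\iota\bar s<1$. Take $t=n/\sqrt{\log\log n}$, and define $s(z)$ by

$$1/s_1(z)=1/s_1+z,\qquad1/s_2(z)=1/s_2-z.$$

Its harmonic mean is $\bar s$. For some fixed $z_0>0$ and all $|z|\le z_0$, we have $s(z)\in\mathcal U$, $s_i(z)<J$ and $1/s_i(z)>\iota\bar s/s_i$. The last inequality ensures that the cells for $s(z)$ tile the same rectangle $E$. Steps 2 and 3 therefore apply to each $s(z)$, with the same $P_0$ and uniform constants. Call the resulting likelihood ratios $L_z$.

Restrict $z$ to integer multiples of $1/\log_2(1/\rho)$. There are at least $c\log n$ such values, and they give distinct bandwidths $\lambda_1$. Perturbations for different values are orthogonal, so the first equality in (12) gives $\mathbb E_0L_zL_{z'}=1$ for $z\ne z'$.

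Choose $c_2$ so that the bound in (13) is at most $\sqrt{\log n}$. The average $\bar L$ of the $L_z$ then satisfies

$$\mathbb E_0\bar L^2\le1+C/\sqrt{\log n}.$$

The average power is at most $\alpha+o(1)$, which proves Theorem 6.1(b).

Finally, consider Corollary 4.4(a). The upper bound follows from Remark 2.1 with $u=1$ and $\gamma=z-1$. The laws of Step 2 satisfy $\mathbb E|D|^z=\int p_\theta^{[\gamma]}\le Cc_1$, so the lower bound also applies. Both parts of the corollary follow by evaluating (3). ∎

### B.4 Proof of Theorem 6.2

Here $a=v=\omega=2$, $\delta=1$, $T^2=t\sqrt\nu$, $r=1/T$ and $\ell\le C\log\log n$. Lowering the cutoff preserves part 3 of Lemma A.1, and hence (6) and (10). It also gives

$$\|Z_i\|/k\le b_n:=6/\log^2n.$$

**Truncation bias.** For $1\le z\le\gamma$, Hölder's inequality gives

$$w^2p^{[z]}\le N^{1-z/\gamma}(w^2p^{[\gamma]})^{z/\gamma},$$

which is bounded in $L^{\gamma u/z}$. Thus $\|G\|_{\gamma u}\le C$. With $\gamma'=\min\{\gamma,\gamma u/2\}>1$, we also have $\|w^2p^{[\gamma']}\|\le C$.

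The weighted intensity discarded at a cutoff $T'$ is at most $(T')^{-\gamma'}w^{1+\gamma'}p^{[\gamma']}$, and likewise for $q$. Since $T^2\ge e^{\sqrt{\log n}}/\sqrt\ell$ on $\Lambda_n'$,

$$\|\mu-r^{-1}\psi_\lambda*f\|\le CT^{1-\gamma'}(\log n)^{2\gamma'}\le Cb_n^2.\tag{14}$$

**Type I error.** Fix $\lambda$ and write $\xi_j=\xi_{j,\lambda}$. Under the null, (14) gives

$$\mathbb E\langle V,\mu\rangle^2=\|\mu\|^4+\langle\mu,\Sigma\mu\rangle\le Cb_n^4.$$

Put $\tilde Z=Z_{k+1}/k$. Then $k\,\mathbb E\langle\mu,\tilde Z\rangle^4\le b_n^2\|\mu\|^2\langle\mu,\Gamma\mu\rangle$. Applying (4) conditionally on $\tilde Z$ gives

$$k\,\mathbb E\langle S,\tilde Z\rangle^4\le(3b_n^2\|\Sigma\|_{\rm op}+4b_n^4)\operatorname{tr}(\Sigma\Gamma)\le Cb_n^2 .$$

Hence $k\,\mathbb E\xi_1^4\le Cb_n^2$.

We use the inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$, as in Cesa-Bianchi, Mansour and Stoltz (2007). For $y<-1/2$ we have $e^{y-y^2}\le1\le1+y+8y^4$. Thus $e^{y-y^2}\le1+y+8y^4$ for all real $y$.

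Apply this with $y=\ell\xi_j$. Conditional independence and Markov's inequality yield

$$\mathbb P\Big(\sum_j(\xi_j-\ell\xi_j^2)>1\,\Big|\,V\Big)\le e^{-\ell+\mathcal R},\qquad \mathcal R=\ell|\langle V,\mu\rangle|+8\ell^4k\,\mathbb E[\xi_1^4\mid V].$$

The moment bounds above give $\mathbb P(\mathcal R>1)\le C\ell^4b_n^2$. On the complementary event, the conditional probability is at most $e^{1-\ell}=\alpha/|\Lambda|$. Summing over $|\Lambda|\le C\log^2n$ bandwidths proves the level bound.

**Type II error.** Let $\lambda=\lambda(t)$, with $\kappa=2+1/\bar s$. Then $\nu\asymp t^{-2/(2\bar s+1)}$. In particular, $\lambda\in\Lambda_n'$ for large $n$, and

$$\sqrt\ell\,\varepsilon_\lambda\le\sqrt\ell\,\nu^{1/2-1/(\gamma u)}\|G\|_{\gamma u}\longrightarrow0$$

uniformly over the model. By Lemma A.1,

$$\ell\,\mathbb E\sum_j\xi_j^2=\ell\{\langle\mu,\Gamma\mu\rangle+\operatorname{tr}(\Sigma\Gamma)\}\le6\sqrt\ell\,\varepsilon_\lambda\|\mu\|^2+36A^2.$$

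Suppose that $f\in\mathcal S^s(R)$ and $\|f\|\ge C_1t^{-1/\kappa}$. The argument of Section B.2 and (14) give $\|\mu\|\ge C_1/2-C$. For large $C_1$ and $n$, Markov's inequality and (10) show that, with probability at least $1-\beta$,

$$\sum_j\xi_j=U_\lambda>\|\mu\|^2/2\qquad\text{and}\qquad\ell\sum_j\xi_j^2\le\|\mu\|^2/4 .$$

The test rejects on this event once $\|\mu\|^2\ge4$. ∎
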